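# A SHORT PROOF OF EXACTNESS FOR NON-NEGATIVE POLYNOMIALS WITH INTERPOLATION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hachez and Nesterov reduced optimization over non-negative polynomials with prescribed values to a nonconvex quadratic problem. They showed that its semidefinite relaxation is exact when the objective comes from a positive definite (block) Hankel or Toeplitz matrix and there are at most $n+1$ interpolation points, $n$ being the degree of the spectral factor. We give a short self-contained proof of this theorem. One argument covers the real line and the unit circle, for scalar and matrix polynomials. It uses neither convex duality nor a spectral factorization theorem.

**Keywords:** semidefinite relaxation, non-negative polynomials, interpolation constraints.

## 1 Introduction

Non-negative polynomials with prescribed values arise in filter design and related problems. When there are few prescribed values, a linear objective can be minimized by a semidefinite program whose size does not depend on the degree. This is the content of the main result of Hachez and Nesterov [4, Theorems 4.4, 4.5 and 5.2], which states that a certain semidefinite relaxation is exact.

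The proof in [4] combines spectral factorization, strong duality under strict feasibility, and two propositions on Schur complements. Duality can be avoided by turning a solution of the relaxation into a sum of squares and then factoring that sum, as Konar and Sidiropoulos [6] do for Toeplitz quadratic problems. This is the shortest earlier route that we know, but it moves the difficulty into the factorization theorem. For scalar polynomials, that theorem is obtained by pairing complex roots. For matrix polynomials, the short proof of Ephremidze [3] needs the scalar theorem, a Cholesky factorization over rational functions, the removal of poles, the removal of the zeros of a determinant, and a degree argument.

In this article, all these steps are replaced by one maximization. A feasible point of the relaxation gives a polynomial with $m$ rows and too many columns. Among all polynomials that are at least as good, we take one whose value at a fixed point $\omega$ has the largest norm. After a unitary rotation, every surplus column vanishes at $\omega$. It must then vanish identically, since dividing out its zero would increase that norm.

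Both ingredients have a history. Rotating a factor and reflecting a zero of one column is a classical operation, applied in [3] to square factors at each zero of the determinant. It is also known that outer factors correspond to extremal Gram matrices: see McLean and Woerdeman [8], Dumitrescu [2, Section 2.6.1] and McCullough [7, Proposition 5.1]. Huang, Eldar and Sidiropoulos [5] use this fact to select rank-one solutions in phase retrieval. The simplification here comes from applying the reflection to a *rectangular* extremal factor at a *single point chosen in advance*. The required zero then exists for dimension reasons, and no root has to be found.

Section 2 fixes the two settings and Section 3 states the problems. The theorem is proved in Sections 4.1 and 4.2. Section 4.3 and the Appendix are not needed for that proof. They relate the result to the original polynomial problem, again without quoting a factorization theorem.

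**Notation.** Matrices are complex, $\|\cdot\|$ is the Frobenius norm, and $\jmath^2=-1$. The integers $m\ge1$ and $n\ge0$ are fixed; $m=1$ is the scalar case. We write $\mathcal P_r$ for the space of polynomials $Q(t)=\sum_{j=0}^nQ_jt^j$ with $m\times r$ coefficients. Such a polynomial is identified with the block column $Q$ formed by $Q_0,\dots,Q_n$.

## 2 Non-negative polynomials

Let $\Gamma$ be the real line or the unit circle. With $Q\in\mathcal P_r$ we associate the function
$$P_Q(t)=Q(t)Q(t)^*,\qquad t\in\Gamma .$$
It is the sum of $h(t)h(t)^*$ over the columns $h$ of $Q$, and it is unchanged when $Q$ is multiplied on the right by a unitary matrix. For each curve we specify a cone $\mathcal K$, a Hermitian matrix $C$ with $m\times m$ blocks $C_{ij}$, a point $\omega$ and a polynomial $a$.

### 2.1 Real line

The cone $\mathcal K$ consists of the $m\times m$ polynomials $P(t)=\sum_{l=0}^{2n}P_lt^l$ that are positive semidefinite on $\mathbb R$. The coefficient of $t^l$ in $P_Q$ is $\sum_{i+j=l}Q_jQ_i^*$. The matrix $C=[C_{i+j}]_{i,j=0}^n$ is block Hankel, with $C_l^*=C_l$. We set
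$$\omega=\jmath,\qquad a(t)=t+\jmath .$$

### 2.2 Unit circle

The cone $\mathcal K$ consists of the $m\times m$ trigonometric polynomials $P(t)=\sum_{l=-n}^{n}P_lt^l$ that are positive semidefinite for $|t|=1$. The coefficient of $t^l$ in $P_Q$ is $\sum_{j-i=l}Q_jQ_i^*$. The matrix $C=[C_{i-j}]_{i,j=0}^n$ is block Toeplitz, with $C_l^*=C_{-l}$. We set
$$\omega=0,\qquad a(t)=1 .$$

### 2.3 Common properties

Only two facts about these settings will be used. First, put $c(P)=\sum_l\operatorname{tr}(C_l^*P_l)$. Grouping the terms that contain the same block of $C$ gives
$$\operatorname{tr}(Q^*CQ)=\sum_{i,j}\operatorname{tr}(C_{ij}Q_jQ_i^*)=c(P_Q).\tag{1}$$
Thus the left-hand side depends only on the function $P_Q$. Second,
$$\deg a\le1,\qquad a(\omega)\neq0,\qquad |a(t)|=|t-\omega|\quad\text{for }t\in\Gamma .\tag{2}$$

## 3 The optimization problem

Given distinct points $t_0,\dots,t_{k-1}\in\Gamma$ and $m\times m$ matrices $B_i\succeq0$, the underlying polynomial problem is
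$$\min\{c(P):\ P\in\mathcal K,\ \ P(t_i)=B_i,\ i=0,\dots,k-1\}.\tag{3}$$
The hypothesis of [4, Assumptions 4.2 and 5.1] is the following.

**Assumption 3.1.** We have $1\le k\le n+1$ and $C\succ0$.

Let $E=[t_i^{\,j}I_m]_{0\le i<k,\ 0\le j\le n}$, so that the blocks of $EQ$ are the values $Q(t_i)$. By Lagrange interpolation, $E$ has full row rank. We can therefore define
$$N=(EC^{-1}E^*)^{-1},\qquad L=C^{-1}E^*N .$$
The quadratic problem, whose variable $\Sigma\in\mathbb C^{km\times m}$ has $m\times m$ blocks $\Sigma_i$, is
$$\min\{\operatorname{tr}(\Sigma^*N\Sigma):\ \Sigma_i\Sigma_i^*=B_i,\ i=0,\dots,k-1\}.\tag{4}$$
Its semidefinite relaxation, whose variable $X$ is Hermitian of order $km$, is
$$\min\{\operatorname{tr}(NX):\ X\succeq0,\ \ X_{ii}=B_i,\ i=0,\dots,k-1\}.\tag{5}$$

*Remark.* The matrix $N$ is $M_H^{-1}$ or $M_T^{-1}$ in the notation of [4], where the points on the circle are $z_i=\bar t_i$. For $m=1$, our pair (4)–(5) is the pair (27)–(28) of [4] on the circle and (33)–(34) on the line. For matrix polynomials on the line, substituting $\Sigma_i=B_i^{1/2}U_i$ with $U_i$ unitary gives the pair (45)–(46) of [4]. We also allow singular $B_i$, and matrix polynomials on the circle.

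## 4 Solving the optimization problem

### 4.1 Preliminary results

The first proposition is the usual formula for least-norm interpolation; compare [4, (26)].

**Proposition 4.1.** *Let Assumption 3.1 hold. Then $EL=I$. Moreover, if $Q\in\mathcal P_r$ and $S=EQ$, then*
$$\operatorname{tr}(Q^*CQ)\ge\operatorname{tr}(S^*NS),$$
*with equality if and only if $Q=LS$.*

*Proof.* The definitions give $EL=I$ and $L^*C=NE$, hence $L^*CL=N$. The remainder $R=Q-LS$ satisfies $ER=0$, so $L^*CR=0$. Therefore $Q^*CQ=S^*NS+R^*CR$, and the claim follows from $C\succ0$. □

The second proposition removes the surplus columns.

**Proposition 4.2.** *Let $\mathcal Q\subseteq\mathcal P_r$ be a set in which membership of $Q$ depends only on $P_Q$. If $Q$ maximizes $\|Q(\omega)\|$ over $\mathcal Q$, there is a unitary matrix $U$ such that*
$$QU=\begin{bmatrix}G&0\end{bmatrix},$$
*where the columns of $G(\omega)$ are linearly independent. In particular, $G$ has at most $m$ columns.*

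*Proof.* Choose a unitary $U$ whose last columns form a basis of $\ker Q(\omega)$. Then $QU=[\,G\ \ H\,]$, where $G(\omega)$ has independent columns and $H(\omega)=0$. The polynomial $QU$ is also a maximizer.

Suppose that $H$ has a nonzero column $h$. Write $h(t)=(t-\omega)^dg(t)$ with $g(\omega)\ne0$, and replace $h$ by $a(t)^dg(t)$. By (2), the degree is still at most $n$ and $hh^*$ is unchanged on $\Gamma$, so the new polynomial belongs to $\mathcal Q$. But the new column is nonzero at $\omega$, whereas $h(\omega)=0$. This contradicts maximality, so $H=0$. □

### 4.2 Exactness of the relaxation

**Theorem 4.3** (Hachez and Nesterov). *Under Assumption 3.1, problems (4) and (5) attain the same minimum. Equivalently, (5) has an optimal solution of rank at most $m$.*

*Proof.* Problem (4) has a nonempty compact feasible set, and each feasible $\Sigma$ gives a feasible point $\Sigma\Sigma^*$ of (5) with the same objective value. It thus suffices to find, for each $X$ feasible in (5), a feasible $\Sigma$ with $\operatorname{tr}(\Sigma^*N\Sigma)\le\operatorname{tr}(NX)$. Consider
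$$\mathcal Q=\{Q\in\mathcal P_{km}:\ P_Q(t_i)=B_i\ \text{for all } i,\ \ \operatorname{tr}(Q^*CQ)\le\operatorname{tr}(NX)\}.\tag{6}$$
This set contains $LX^{1/2}$ by Proposition 4.1, and it is compact because $C\succ0$. By (1), membership depends only on $P_Q$.

Maximize $\|Q(\omega)\|$ over $\mathcal Q$. By Proposition 4.2, some $Q\in\mathcal Q$ vanishes beyond its first $m$ columns. Let $\Sigma$ consist of the first $m$ columns of $EQ$. Then $\Sigma_i\Sigma_i^*=P_Q(t_i)=B_i$, and Proposition 4.1 gives
$$\operatorname{tr}(\Sigma^*N\Sigma)\le\operatorname{tr}(Q^*CQ)\le\operatorname{tr}(NX).\qquad\square$$

### 4.3 Recovering optimal solutions

The proof also shows how to select a solution of low rank by a second semidefinite program of order $km$. Let $W=[\,I_m\ \ \omega I_m\ \cdots\ \omega^nI_m\,]L$.

**Corollary 4.4.** *Under Assumption 3.1, every $X$ that maximizes $\operatorname{tr}(WXW^*)$ over the optimal set of (5) has rank at most $m$.*

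*Proof.* Form the set (6) with this $X$. For $Q\in\mathcal Q$ and $S=EQ$, the matrix $SS^*$ is feasible in (5). Since $X$ is optimal, equality must hold in Proposition 4.1. Hence $SS^*$ is optimal, $Q=LS$ and $\|Q(\omega)\|^2=\operatorname{tr}(WSS^*W^*)$. It follows that $LX^{1/2}$ maximizes $\|Q(\omega)\|$ over $\mathcal Q$. By Proposition 4.2 it has rank at most $m$, and so has $X^{1/2}=ELX^{1/2}$. □

We now return to the polynomial problem.

**Corollary 4.5.** *Under Assumption 3.1, problems (3), (4) and (5) have the same minimum. If $\Sigma$ solves (4), then $P_{L\Sigma}$ solves (3).*

*Proof.* If $\Sigma$ is feasible in (4), then $P_{L\Sigma}$ is feasible in (3). It has the same objective value, by (1) and Proposition 4.1. Conversely, any feasible $P$ equals $P_G$ for some $G\in\mathcal P_m$, by Proposition A.1 below. Then $EG$ is feasible in (4), with value at most $\operatorname{tr}(G^*CG)=c(P)$. Theorem 4.3 completes the proof. □

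*Remark.* On the line, when $C$ and the $B_i$ are real, the coefficientwise real part of an optimal $P$ is again optimal. The corollary therefore also holds for the cone of real polynomials used in [4].

**Example 4.1.** On the line, take $m=1$, $n=2$, the points $-1,0,1$, the values $1,\frac14,1$, and $(C_0,\dots,C_4)=(1,0,1,0,3)$. Then
$$N=\tfrac12vv^T+\operatorname{diag}(\tfrac12,0,\tfrac12),\qquad v=(1,-2,1)^T,$$
so the objective of (5) equals $1+\frac12v^TXv$ on the feasible set. The minimum $1$ is attained at $\sigma\sigma^*$, where $\sigma=(e^{-\jmath\pi/3},\frac12,e^{\jmath\pi/3})^T$. It is also attained at the real part of $\sigma\sigma^*$, which has rank two. Real feasible vectors in (4) give at least $\frac32$. Thus not every optimal $X$ has rank $m$, and complex variables are needed even for real data.

## 5 Conclusion

Under Assumption 3.1, exactness of the relaxation follows from a least-norm formula and one maximization over a compact set. The Hankel or Toeplitz structure enters only through identity (1), and the curve only through the pair $(\omega,a)$. The scalar and matrix cases consequently have the same proof.

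## A Appendix

Corollary 4.5 uses the classical matrix Fejér–Riesz theorem, which we deduce here from Proposition 4.2. Writing Fejér means as sums of squares is a standard device; see for instance [1].

**Proposition A.1.** *Every $P\in\mathcal K$ equals $P_G$ for some $G\in\mathcal P_m$.*

*Proof.* We begin with the circle, and put $P_l=0$ for $|l|>n$. For $\nu\ge n$, the matrix $T=[P_{i-j}]_{i,j=0}^\nu$ is positive semidefinite, because $v^*Tv$ is the mean of $v(t)^*P(t)v(t)$ over the circle, where $v(t)=\sum_jv_jt^j$. Write $T=(\nu+1)FF^*$ and view $F$ as a polynomial of degree at most $\nu$. Then
$$P_F(t)=\sum_{|l|\le n}\Big(1-\frac{|l|}{\nu+1}\Big)P_lt^l .$$
The polynomials $Q$ of the same size as $F$, of degree at most $\nu$, and with $P_Q=P_F$ form a compact set, since their coefficients satisfy $\|Q\|^2=\operatorname{tr}P_0$. Proposition 4.2, applied with $\nu$ in place of $n$, yields $G$ such that $P_G=P_F$ and $G_0$ has independent columns.

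If $G$ is nonzero and has degree $d$, the coefficient of $t^d$ in $P_G$ is $G_dG_0^*$. This is nonzero because $G_0^*$ has full row rank, so $d\le n$. After adding zero columns, we have $G\in\mathcal P_m$ and $\|G\|^2=\operatorname{tr}P_0$. As $\nu\to\infty$, a subsequence of these polynomials converges to a factor of $P$.

On the line, put $\zeta=(t-\jmath)/(t+\jmath)$. The polynomials $(t-\jmath)^{n+l}(t+\jmath)^{n-l}$, $|l|\le n$, vanish to different orders at $\jmath$, so they form a basis of the polynomials of degree at most $2n$. Hence $P(t)=(t^2+1)^n\hat P(\zeta)$ for a trigonometric polynomial $\hat P$ of degree at most $n$. It is positive semidefinite on the circle for $\zeta\ne1$, and at $\zeta=1$ by continuity. The first part gives $\hat P=\hat G\hat G^*$, and we take $G(t)=(t+\jmath)^n\hat G(\zeta)$. □
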